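\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lap}{\mathtt{Lap}}
\newcommand{\warp}{M_{\mathtt{warp}}}
\newcommand{\plm}{M_{\mathtt{plm}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Adapting the Laplace Mechanism to Local Sensitivity\\ at No Worst-Case Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Laplace mechanism can adapt to easy datasets without paying for it on hard ones. Durfee's piecewise Laplace mechanism adapts, but on worst-case datasets it adds twice the noise of the Laplace mechanism with the same pure differential privacy guarantee. From the same intervals we construct the \emph{warped Laplace mechanism}, which passes one Laplace draw through a data-dependent increasing map and has no tuning parameter. It is $\eps$-differentially private and adds exactly $\lap(\Delta/\eps)$ noise on worst-case datasets. On every other dataset it is strictly more accurate than the Laplace mechanism, for every increasing convex loss and at every confidence level above $1/2$. The threshold $1/2$ is optimal among mechanisms that share this worst case and adapt to one-sided sensitivity. Up to constants, its tails are also no heavier than those of the piecewise Laplace mechanism run with twice the privacy budget. Finally, in every dimension and norm, we give unbiased variants that shrink each draw of vector Laplace or $K$-norm noise according to the local sensitivities, at no cost in privacy.
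\end{abstract}

\section{Introduction}

The Laplace mechanism \cite{DMNS06} releases a function $f$ with $\eps$-differential privacy by adding noise of scale $\Delta/\eps$, where $\Delta$ is the global sensitivity. Its accuracy is known in advance and is the same on every dataset. This is wasteful when individuals can move $f$ by much less than $\Delta$ near the actual data, and several general frameworks exploit such datasets \cite{NRS07,DL09,AD20a}.

Durfee \cite{Dur25} connected the two approaches through the \emph{piecewise Laplace mechanism}. It cuts the line into intervals according to how many individuals must change their data to reach each outcome, and it gives each interval its own noise scale. When all intervals have length $\Delta$ the noise is exactly Laplace. However, its scale is $2\Delta/\eps$. An analyst who chooses this mechanism and turns out to hold a hard dataset incurs four times the variance of the Laplace mechanism.

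This raises the question of whether adaptivity has to be a gamble. Is there an $\eps$-differentially private mechanism that adapts to these intervals, and yet is at least as accurate as $f(\xx)+\lap(\Delta/\eps)$ on every dataset? Here we allow no constant factor and no lower-order term. Privately testing whether the dataset is easy does not settle the matter, because the Laplace mechanism needs the entire budget. We show that such a mechanism nevertheless exists for every $f$ with finite global sensitivity.

\subsection{Our techniques}

Let $s_{\xx}(y)$ be $\eps$ times the signed, linearly interpolated number of changes needed to move $f$ from $f(\xx)$ to $y$. It is tempting to draw $Z\sim\lap(1)$ and release $s_{\xx}^{-1}(Z)$, which is the Laplace mechanism in the worst case and has smaller error otherwise. This is not private. Its density is $\frac12e^{-|s_{\xx}|}s_{\xx}'$, and the slope reveals the interval lengths.

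We replace $s_{\xx}$ by a smoothed function $\psi_{\xx}$. The smoothing leaves linear functions unchanged, and for neighboring datasets it guarantees at every outcome $y$ that
\begin{equation}\label{eq:key}
|\psi_{\xx}(y)-\psi_{\xx'}(y)|+\left|\ln\frac{\psi_{\xx}'(y)}{\psi_{\xx'}'(y)}\right|\le\eps .
\end{equation}
Thus the noise scale may change only by as much budget as the shift has left unused at that outcome. To achieve this we write $\psi$ and $\psi'$ in terms of two integrals, one accumulated from each side of $y$, that each change by a factor of at most $e^{\eps}$. The integrands depend on $\psi$ itself, so $\psi$ is defined as a fixed point. No normalizing constant appears, and so we avoid the factor of two that the exponential mechanism pays for it.

In $d$ dimensions we warp only the length of the noise vector. The Jacobian then has $d$ factors, and we show that each one consumes at most a $1/d$ share of the unused budget.

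\subsection{Previous methodology}

The \emph{inverse sensitivity mechanism} \cite{AD20a,AD20b} applies the exponential mechanism \cite{MT07} to the number of changes needed to reach an outcome, and it is nearly instance optimal. The piecewise Laplace mechanism \cite{Dur25} improves on it and is our starting point. We take the intervals, their linear interpolation and the notion of a worst-case dataset from that work. On a worst-case dataset, both mechanisms have densities that decay at half the rate of the Laplace mechanism. As \cite{Dur25} explains, much of this loss is recovered under composition through the bounded range property \cite{DR19}. Our concern is the pure privacy guarantee of a release.

The \emph{smooth sensitivity} framework \cite{NRS07,BS19} scales a fixed noise distribution by an upper bound on the local sensitivity, governed by a smoothness parameter. Hlad\'ik and T\v{e}tek \cite{HT24} point out the factor of two above and design noise that converges to Laplace noise as this parameter tends to zero. Their idea that shifting and scaling can share one budget is a precursor of \eqref{eq:key}. Yamamoto and Shibuya \cite{YS26} give a family, in any dimension, that contains the Laplace and staircase mechanisms when the parameter is zero. In both works the parameter is fixed in advance, and the Laplace mechanism is recovered only when smooth sensitivity becomes global sensitivity and adaptivity disappears. Hardt and Talwar \cite{HT10} introduced the $K$-norm mechanism and suggested a local version along the lines of \cite{NRS07}.

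\emph{Propose-test-release} \cite{DL09} spends part of its budget on a test and gives approximate privacy. Preprocessing methods \cite{BBDS13,CD20} enforce a smaller sensitivity chosen in advance, at the price of bias on hard datasets. We are not aware of an earlier general mechanism that adapts to local sensitivity while keeping the exact accuracy of the Laplace mechanism on hard datasets.

\subsection{Our results}

In Section~\ref{sec:mech}, we construct the warped Laplace mechanism, prove that it is $\eps$-differentially private (Theorem~\ref{thm:dp}) and give a sampling procedure. In Section~\ref{sec:opt}, we prove our main result, that it dominates the Laplace mechanism on every dataset (Theorem~\ref{thm:laplace}). We then compare it to the piecewise Laplace mechanism (Theorem~\ref{thm:plm}) and show that the confidence level $1/2$ is tight (Theorem~\ref{thm:tight}). In Section~\ref{sec:ext}, we give variants for every dimension and norm (Theorems~\ref{thm:radial} and~\ref{thm:closed}), the second of which has a closed form.

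\section{Preliminaries}\label{sec:prelim}

The data universe $\cX$ has a symmetric neighboring relation, such as \emph{swap} or \emph{add-subtract}, with path distance $\dist$. Every dataset counts as its own neighbor.

\begin{definition}[\cite{DMNS06}]
A mechanism $M$ is $\eps$-differentially private ($\eps$-DP) if $\Pr[M(\xx)\in S]\le e^{\eps}\Pr[M(\xx')\in S]$ for all neighbors $\xx,\xx'$ and measurable $S$.
\end{definition}

Let $f:\cX\to\R$ have global sensitivity $\Delta\in(0,\infty)$, and write $\lambda=\Delta/\eps$. The Laplace mechanism releases $f(\xx)+\lap(\lambda)$, where $\lap(\lambda)$ has density $e^{-|z|/\lambda}/2\lambda$. Following \cite{Dur25}, let $\overline f(\xx;\ell)$ and $\underline f(\xx;\ell)$ be the supremum and infimum of $f$ within distance $\ell$ of $\xx$.

\begin{definition}
The \emph{profile} $Q_{\xx}:\R\to\R$ linearly interpolates $Q_{\xx}(\eps\ell)=\overline f(\xx;\ell)$ and $Q_{\xx}(-\eps\ell)=\underline f(\xx;\ell)$ for $\ell=0,1,\dots$. The dataset $\xx$ is \emph{worst-case} if $Q_{\xx}(u)=f(\xx)+\lambda u$ for all $u$.
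\end{definition}

The profile is nondecreasing and $\lambda$-Lipschitz. Neighbors satisfy $Q_{\xx}(u)\le Q_{\xx'}(u+\eps)$, by the triangle inequality at multiples of $\eps$ and by interpolation elsewhere. Hence they share the interval $I=(a,b)=(\inf Q_{\xx},\sup Q_{\xx})$, which may be unbounded. If $I$ is empty, then $f$ is constant on all datasets reachable from $\xx$ and we release $f(\xx)$. We assume otherwise, and for $y\in I$ define
\[
s_{\xx}(y)=\sup\{u:Q_{\xx}(u)\le y\}.
\]
Then $|s_{\xx}-s_{\xx'}|\le\eps$ for neighbors. Since $Q_{\xx}(s_{\xx}(y))=y$, for $y\neq f(\xx)$ the value $s_{\xx}(y)$ has the sign of $y-f(\xx)$ and magnitude at least $|y-f(\xx)|/\lambda$. For the same reason $s_{\xx}$ is a score in the following sense.

\begin{definition}
A \emph{score} is a function $s:I\to\R$ with $s(z)-s(y)\ge(z-y)/\lambda$ whenever $y<z$.
\end{definition}

For every score we have
\begin{equation}\label{eq:W}
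\begin{aligned}
W_-(y)&:=\int_a^y e^{s(z)}\,dz\le\min\{\lambda,y-a\}\,e^{s(y)},\\
W_+(y)&:=\int_y^b e^{-s(z)}\,dz\le\min\{\lambda,b-y\}\,e^{-s(y)} .
\end{aligned}
\end{equation}
In this notation the piecewise Laplace mechanism with budget $\eps'$, denoted $\plm^{\eps'}$, has density proportional to $\exp(-\frac{\eps'}{2\eps}|s_{\xx}(y)|)$ on $I$.

\section{Warped Laplace Mechanism}\label{sec:mech}

In this section, we first construct the smoothed score and derive our privacy guarantee. We then show how to sample from the mechanism.

\subsection{Construction through a fixed point}

Let $\kappa(t)=2t-t^2$ for $0\le t\le1$ and $\kappa(t)=1$ for $t\ge1$. This function is concave and nondecreasing, $\kappa(t)/t$ is decreasing, and for all $t>0$
\begin{equation}\label{eq:kappa}
2t-t^2\le\kappa(t)\le1\qquad\text{and}\qquad \kappa(t)/t+t\,\kappa(1/t)=2 .
\end{equation}

\begin{definition}
For measurable $s,\psi:I\to\R$ with $W_\pm$ finite, let
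\[
w_-[\psi](y)=\int_a^y e^{s}\kappa(e^{\psi-s})\,dz,\qquad
w_+[\psi](y)=\int_y^b e^{-s}\kappa(e^{s-\psi})\,dz,\qquad
T_s\psi=\frac12\ln\frac{w_-[\psi]}{w_+[\psi]} .
\]
A \emph{warp} of $s$ is a function $\psi$ with $T_s\psi=\psi$.
\end{definition}

Note that $0<w_\pm[\psi]\le W_\pm$. We will show that every score has exactly one warp, and that it is an increasing bijection $I\to\R$. With $\psi_{\xx}$ the warp of $s_{\xx}$, our mechanism is
\begin{equation}\label{eq:mech}
\warp(\xx)=\psi_{\xx}^{-1}(Z),\qquad Z\sim\lap(1).\tag{M.1}
\end{equation}

\begin{theorem}\label{thm:dp}
The warped Laplace mechanism \eqref{eq:mech} is well defined and $\eps$-DP.
\end{theorem}

We begin with a monotonicity property. Tildes denote the quantities built from $\tilde s$ and $\tilde\psi$.

\begin{fact}\label{fact:mono}
If $\psi\le\tilde\psi+c$ and $s\le\tilde s+c$, then $w_-\le e^c\tilde w_-$, $w_+\ge e^{-c}\tilde w_+$ and $T_s\psi\le T_{\tilde s}\tilde\psi+c$.
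\end{fact}

\begin{proof}
With $t=e^{\psi-s}$, the first integrand equals both $e^s\kappa(t)$ and $e^\psi\kappa(t)/t$, so it is nondecreasing in $\psi$ and in $s$. Adding $c$ to both multiplies it by $e^c$. The second integrand is the first one evaluated at $(-\psi,-s)$.
\end{proof}

Next we describe any warp. Let $h(v)=\sgn(v)(1-e^{-|v|})$, which is strictly increasing, and set
\[
A(y)=\int_a^y\frac{dz}{W_+(z)}\qquad\text{and}\qquad B(y)=\int_y^b\frac{dz}{W_-(z)} .
\]

\begin{lemma}\label{lem:props}
Let $\psi$ be a warp of a score $s$, and write $w_\pm=w_\pm[\psi]$ and $w=\sqrt{w_-w_+}$. Then:
\begin{enumerate}
\item[(i)] $\psi$ is continuously differentiable, with $\psi'=1/w$, $(e^{\psi})'=1/w_+$ and $(-e^{-\psi})'=1/w_-$;
\item[(ii)] $w$ is locally absolutely continuous, and $w'=h(s-\psi)$ almost everywhere;
\item[(iii)] $w\le\lambda e^{-|\psi-s|}\le\lambda$, and $w\to0$ at each finite endpoint of $I$;
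\item[(iv)] $e^{\psi}\ge A$ and $e^{-\psi}\ge B$, and $\psi$ maps $I$ onto $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $w_\pm$ are positive and locally absolutely continuous. The fixed point equation says that $w_-=we^{\psi}$ and $w_+=we^{-\psi}$. With $t=e^{\psi-s}$, it follows that almost everywhere
\[
(\ln w_-)'=\frac{\kappa(t)/t}{w}\qquad\text{and}\qquad(\ln w_+)'=-\frac{t\,\kappa(1/t)}{w}.
\]
By \eqref{eq:kappa}, half the difference gives $\psi'=1/w$, and half the sum gives $w'=\kappa(t)/t-1=h(s-\psi)$. As $w$ is continuous, (i) and (ii) follow. Claim (iii) follows from $w_\pm\le W_\pm$ and \eqref{eq:W}.

Integrating (i) gives the inequalities in (iv). Finally, $A(y)\to\infty$ as $y\to b$, because $W_+$ is decreasing and, when $b$ is finite, is $O(b-y)$ near $b$. Symmetrically $B(y)\to\infty$ as $y\to a$.
\end{proof}

The function $w$ is the noise scale that our mechanism uses at each outcome. We obtain existence by the classical method of monotone iteration between a subsolution and a supersolution.

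\begin{lemma}\label{lem:exist}
Every score $s$ has a unique warp, which is the pointwise limit of $T_s^k(\ln A)$.
\end{lemma}

\begin{proof}
For $c\in I$ and $y\ge c$, let $A_c(y)=\int_c^y dz/W_+$. By \eqref{eq:kappa}, almost everywhere
\[
(A_c^2W_+)'=2A_c-A_c^2e^{-s}\le e^s\kappa(A_ce^{-s})\le e^s .
\]
Integrating from $c$ and letting $c\downarrow a$ shows that $A$ is finite and $A^2W_+\le w_-[\ln A]\le W_-$. Symmetrically, $B^2W_-\le w_+[-\ln B]\le W_+$. Multiplying these gives $AB\le1$, and using $w_\pm\le W_\pm$ we get
\[
\ln A\le T_s(\ln A),\qquad T_s(-\ln B)\le-\ln B,\qquad \ln A\le-\ln B .
\]
By Fact~\ref{fact:mono}, the iterates $T_s^k(\ln A)$ increase and stay below $-\ln B$. Their limit $\psi$ is a warp by dominated convergence.

Let $\tilde\psi$ be another warp of $s$. It is at least $\ln A$ by Lemma~\ref{lem:props}(iv), so $\tilde\psi\ge\psi$ by Fact~\ref{fact:mono}. The function $g=w-\tilde w$ satisfies $|g|\le\lambda$ and
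\[
g'=h(s-\psi)-h(s-\tilde\psi)\ge0,\qquad(\tilde\psi-\psi)'=g/(w\tilde w).
\]
Suppose $g(y_0)=c>0$. Then $w\ge g\ge c$ on $[y_0,b)$, so Lemma~\ref{lem:props}(iii) gives $b=\infty$ and $|\psi-s|\le\ln(\lambda/c)$ there. Also $(\tilde\psi-\psi)'\ge c/\lambda^2$ there. Thus $h(s-\tilde\psi)\to-1$ as $y\to\infty$, while $h(s-\psi)\ge-1+c/\lambda$. This makes $g$ unbounded, a contradiction. The case $g(y_0)<0$ is excluded in the same way on $(a,y_0]$, with the roles of the two warps exchanged. Hence $g\equiv0$, and $g'=0$ gives $\tilde\psi=\psi$.
\end{proof}

We can now prove the inequality \eqref{eq:key}, from which privacy follows immediately.

\begin{lemma}\label{lem:stable}
If two scores on $I$ satisfy $|s-\tilde s|\le c$, then their warps satisfy $|\psi-\tilde\psi|+|\ln(\psi'/\tilde\psi')|\le c$ everywhere on $I$.
\end{lemma}

\begin{proof}
By definition $|\ln A-\ln\tilde A|\le c$. Fact~\ref{fact:mono} preserves this bound along the iteration in Lemma~\ref{lem:exist}, so $|\psi-\tilde\psi|\le c$. Applying the fact once more gives $|\ln w_\pm-\ln\tilde w_\pm|\le c$. Now $\ln w_-=\psi-\ln\psi'$ and $\ln w_+=-\psi-\ln\psi'$, so the claim follows from $|p|+|q|=\max\{|p-q|,|p+q|\}$.
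\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
By Lemmas~\ref{lem:props} and~\ref{lem:exist}, the mechanism is well defined and has density $\frac12e^{-|\psi_{\xx}|}\psi_{\xx}'$ on $I$. Lemma~\ref{lem:stable} with $c=\eps$ bounds the ratio of these densities on neighbors by $e^{\eps}$.
\end{proof}

\subsection{Sampling procedure}

For this subsection only, suppose that $I$ is bounded and $|s_{\xx}|\le m_0$. Under swap neighboring with $n$ individuals this always holds, with $m_0=\eps n$. An affine change of the variable $y$ does not affect $T_s$, so we take $I=(-1,1)$. Algorithm~\ref{alg} samples $\warp(\xx)$ rounded to a public grid. Each pass consists of two running integrals. We bound the number of passes and do not analyze the cost of numerical integration. Section~\ref{sec:cheap} gives a variant that needs no integration.

\begin{algorithm}
\caption{Sampling the warped Laplace mechanism}\label{alg}
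\begin{algorithmic}[1]
\REQUIRE Score $s=s_{\xx}$ on $(-1,1)$ with $|s|\le m_0$, and a public grid
\STATE Draw $Z\sim\lap(1)$. Set $k=0$ and $\psi_0(y)=-\sgn(y)\ln\big(1-\ln(1+(e-1)|y|)\big)$.
\WHILE{$\{y:|\psi_k(y)-Z|\le m_k\}$ is not contained in one grid cell}
\STATE Set $\psi_{k+1}=T_s\psi_k$ and $m_{k+1}=m_k-(1-e^{-m_k})/10$, and increment $k$.
\ENDWHILE
\RETURN the cell containing this set
\end{algorithmic}
\end{algorithm}

The recursion gives $m_k\le\zeta$ after $O(m_0+\ln(1/\zeta))$ passes, for any $\zeta\le1/2$. By the next lemma, the set in line~2 contains $\psi_{\xx}^{-1}(Z)$ and shrinks to it. So the algorithm stops with probability one and returns exactly the rounded output of \eqref{eq:mech}.

\begin{lemma}
In Algorithm~\ref{alg}, $|\psi_k-\psi|\le m_k$ for all $k$, where $\psi$ is the warp of $s$.
\end{lemma}

\begin{proof}
First we check that $T_0\psi_0=\psi_0$. For $y\ge0$ let $g=e^{-\psi_0}\le1$ and $c=1/(e-1)$, so that $g'=-1/(c+y)$ and $((c+y)g^2)'=-\kappa(g)$. For $s\equiv0$ this gives $w_+[\psi_0]=(c+y)g^2$. By symmetry $w_-[\psi_0](0)=c$, so $w_-[\psi_0]=c+y$, and the ratio is $g^{-2}$ as required. Negative $y$ are symmetric. By Fact~\ref{fact:mono}, $T_s$ then preserves the set of functions within $m_0$ of $\psi_0$. The iterates of $\psi_0-m_0$ increase to a warp in this set, which is $\psi$ by uniqueness. This proves the case $k=0$.

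For the inductive step let $m=m_k$ and $\mu=1-e^{-m}$. By monotonicity it suffices to bound $T_s(\psi+m)$ from above and $T_s(\psi-m)$ from below. With $\nu(t)=\min\{t^2,1\}$ we have
\begin{equation}\label{eq:gain}
\kappa(e^mt)\le e^m\big(\kappa(t)-\mu\nu(t)\big)\qquad\text{and}\qquad
\kappa(e^{-m}t)\ge e^{-m}\big(\kappa(t)+\mu\nu(t)\big).
\end{equation}
The first is the tangent bound for $\kappa$ at $t$. The second is an identity for $t\le1$ and follows by monotonicity for $t>1$.

Fix $y$ with $\psi(y)\ge s(y)$; the other case is symmetric. Put $t(z)=e^{\psi(z)-s(z)}$. We claim that $\min\{t(z),1\}\ge w_-(z)/w_-(y)$ for $z<y$. Indeed, if $t(z)<1$, choose $z'\in(z,y]$ with $\psi(z')=s(z)$. Then $\psi\le s$ on $[z,z']$, so $w(z)\le w(z')$ by Lemma~\ref{lem:props}(ii). Hence $t(z)=e^{\psi(z)-\psi(z')}\ge w_-(z)/w_-(z')\ge w_-(z)/w_-(y)$. Since $\nu(t)\ge\frac12\kappa(t)\min\{t,1\}$, the claim gives
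\[
\int_a^y e^s\nu(t)\,dz\ge\frac1{2w_-(y)}\int_a^y w_-'w_-\,dz=\frac{w_-(y)}4 .
\]
By \eqref{eq:gain}, at $y$ we have $w_-[\psi+m]\le e^m(1-\mu/4)w_-$ and $w_-[\psi-m]\ge e^{-m}(1+\mu/4)w_-$. We also have $w_+[\psi+m]\ge e^{-m}w_+$ and $w_+[\psi-m]\le e^mw_+$. Therefore
\[
|\psi_{k+1}(y)-\psi(y)|\le m-\tfrac12\ln(1+\mu/4)\le m-\mu/10 .\qedhere
\]
\end{proof}

\section{Optimality}\label{sec:opt}

In this section, we first show that our mechanism dominates the Laplace mechanism. We then show that it keeps the adaptivity of the piecewise Laplace mechanism, and that the confidence levels in the first result are the best possible.

\subsection{Comparison to Laplace mechanism}

The Laplace mechanism lands within $\alpha$ of $f(\xx)$ with probability $1-e^{-\alpha/\lambda}$. Define
\[
C(\alpha)=\min\left\{1-e^{-\alpha/\lambda},\ \tfrac12\big(e^{\alpha/\lambda}-1\big)\right\}.
\]
For $\alpha>0$ this equals the Laplace probability exactly when $\alpha\ge\lambda\ln2$, that is, when that probability is at least $1/2$.

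\begin{theorem}\label{thm:laplace}
If $\xx$ is worst-case, then $\warp(\xx)=f(\xx)+\lap(\Delta/\eps)$. For every dataset $\xx$:
\begin{enumerate}
\item[(a)] $\Pr[|\warp(\xx)-f(\xx)|\le\alpha]\ge C(\alpha)$ for all $\alpha>0$;
\item[(b)] $\E\,L(|\warp(\xx)-f(\xx)|)\le\E\,L(|\lap(\Delta/\eps)|)$ for all nondecreasing convex $L:[0,\infty)\to\R$.
\end{enumerate}
If $\xx$ is not worst-case, then (a) is strict for all $\alpha>\lambda\ln2$, and (b) is strict whenever $L$ is nonconstant and the right side is finite.
\end{theorem}

\begin{proof}
On a worst-case dataset, $s(y)=(y-f(\xx))/\lambda$ on $\R$ and $w_\pm[s]=\lambda e^{\mp s}$. So $s$ is its own warp, which proves the first claim.

For general $\xx$, rescale so that $f(\xx)=0$ and $\lambda=1$, and write $M=\warp(\xx)$. Extend $\psi$ by $-\infty$ to the left of $I$ and by $+\infty$ to the right. By symmetry we may assume $\psi(0)\ge0$, and we set $v=e^{-\psi(0)}\in[0,1]$. Let
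\[
G(r)=\Pr[Z>\ln r]=\begin{cases}1-r/2&0\le r\le1,\\ 1/(2r)&r\ge1,\end{cases}
\]
which is convex and decreasing.

Since $\psi'=1/w\ge1$, we have $\Pr[M>\alpha]\le ve^{-\alpha}/2$. For $y<0$ in $I$ we have $w_-(y)\le e^{s(y)}\le e^y$ by \eqref{eq:W}. Integrating $(-e^{-\psi})'=1/w_-$ gives $e^{-\psi(-\alpha)}\ge v+e^\alpha-1$. Combining the two sides, and then using convexity in $v$,
\begin{equation}\label{eq:mix}
\Pr[|M|>\alpha]\le\tfrac12ve^{-\alpha}+G(v+e^\alpha-1)\le v\,e^{-\alpha}+(1-v)H(\alpha),
\end{equation}
where $H(\alpha)=G(e^\alpha-1)$. For $\alpha\le\ln2$ we have $H(\alpha)=(3-e^\alpha)/2\ge e^{-\alpha}$. For $\alpha>\ln2$ we have $H(\alpha)=1/(2e^\alpha-2)<e^{-\alpha}$. This proves (a).

For (b), let $D(t)=\int_t^\infty(e^{-\alpha}-H(\alpha))\,d\alpha$. Direct integration gives $\int_0^\infty H=2\ln2-\frac12<1$, so $D(0)>0$. By the comparisons above, $D$ is nondecreasing on $[0,\ln2]$ and positive afterwards. Thus $D>0$ everywhere, and integrating \eqref{eq:mix} gives $\E(|M|-t)_+\le\E(|Z|-t)_+$ for all $t\ge0$. Every nondecreasing convex $L$ is a constant plus a nonnegative mixture of the functions $(\cdot-t)_+$, which proves (b).

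If $v<1$, these bounds already give both strictness claims. Suppose $v=1$ and $\xx$ is not worst-case. Equality $w(y)=1$ at any point would force $W_\pm(y)=e^{\mp s(y)}$ in \eqref{eq:W}. Then $I=\R$ and $s$ is linear with slope one, so $\xx$ would be worst-case. Hence $\psi'>1$ everywhere, and \eqref{eq:mix} is strict for every $\alpha>0$.
\end{proof}

In particular, the mean squared error never exceeds $2\Delta^2/\eps^2$. On a worst-case dataset, that of the $\eps$-DP piecewise Laplace mechanism is $8\Delta^2/\eps^2$.

\subsection{Comparison to piecewise Laplace mechanism}

Theorem~\ref{thm:laplace} leaves open how much is gained on easy datasets. We first give a tail bound in which $\Delta$ does not appear.

\begin{lemma}\label{lem:tail}
For all $y\in I$ and $\rho>0$,
\[
\Pr[\warp(\xx)>y+\rho]\le\frac{W_+(y)}{2\rho}\qquad\text{and}\qquad
\Pr[\warp(\xx)<y-\rho]\le\frac{W_-(y)}{2\rho}.
\]
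\end{lemma}

\begin{proof}
We may assume $y+\rho\in I$. Since $W_+$ is decreasing, $e^{\psi(y+\rho)}\ge A(y+\rho)\ge\rho/W_+(y)$. The first claim follows because $\Pr[Z>u]\le e^{-u}/2$ for every real $u$. The second is symmetric.
\end{proof}

This lets us compare with the piecewise Laplace mechanism on each dataset, even when that mechanism is given twice our budget.

\begin{theorem}\label{thm:plm}
For every dataset $\xx$, all $\alpha,\eta>0$ and every budget $0<\eps'\le2\eps$,
\[
\Pr\big[|\warp(\xx)-f(\xx)|>(1+\eta)\alpha\big]\le\Big(1+\frac1\eta\Big)\Pr\big[|\plm^{\eps'}(\xx)-f(\xx)|>\alpha\big].
\]
\end{theorem}

\begin{proof}
Call the two probabilities $p$ and $\beta$. Let $N_{\rm in}$ and $N_{\rm out}$ be the integrals of $\exp(-\frac{\eps'}{2\eps}|s_{\xx}|)$ over the parts of $I$ within and beyond distance $\alpha$ of $f(\xx)$. Then $(1-\beta)N_{\rm out}=\beta N_{\rm in}\le2\alpha\beta$. Apply Lemma~\ref{lem:tail} at $y=f(\xx)\pm\alpha$ with $\rho=\eta\alpha$, where a side with $y\notin I$ contributes nothing. As $\eps'\le2\eps$, this gives $p\le N_{\rm out}/(2\eta\alpha)$. Hence $p(1-\beta)\le\beta/\eta$, and so $p\le\beta/\eta+\beta$.
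\end{proof}

For example, $\eta=1$ shows that our expected absolute error is at most four times that of $\plm^{2\eps}$. Thus accuracy guarantees for the piecewise Laplace mechanism carry over up to constants, including the near instance optimality that it inherits from the inverse sensitivity mechanism. Unlike Theorem~\ref{thm:laplace}, this comparison is not an exact domination.

\subsection{Tightness of the confidence level}

Theorem~\ref{thm:laplace}(a) falls short of the Laplace mechanism at confidence levels below $1/2$. We show that this is forced, already for one simple function.

Consider add-subtract neighboring with records in $\{-1,0,1\}$. Let $m$ be the sum of the records and $j$ the number of zeros, and set
\[
f(\xx)=\sgn(m)\max\{|m|-j,0\}.
\]
This is the margin of a vote that is guaranteed however the $j$ undecided voters decide. Here $\Delta=1$, and every dataset without zeros is worst-case. Let $\xx_k$ consist of $k$ zeros and $k$ copies of $-1$. Then $f(\xx_k)=\overline f(\xx_k;2k)=0$, so a mechanism that adapts to the intervals should rarely overestimate on $\xx_k$.

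\begin{theorem}\label{thm:tight}
For this $f$, let $M$ be an $\eps$-DP mechanism that equals the Laplace mechanism on worst-case datasets. Suppose that $\Pr[M(\xx_k)>\rho]\to0$ as $k\to\infty$ for each $\rho>0$. Then for all $\alpha>0$,
\[
\inf_{\xx}\Pr[|M(\xx)-f(\xx)|\le\alpha]\le C(\alpha).
\]
\end{theorem}

\begin{proof}
A worst-case dataset gives the bound $1-e^{-\eps\alpha}$. Deleting the $k$ zeros from $\xx_k$ gives a worst-case dataset with value $-k$. For $k\ge\alpha$, group privacy therefore gives
\[
\Pr[-\alpha\le M(\xx_k)\le\rho]\le e^{\eps k}\Pr[k-\alpha\le\lap(1/\eps)\le k+\rho]=\tfrac12(e^{\eps\alpha}-e^{-\eps\rho}).
\]
Letting $k\to\infty$ and then $\rho\to0$ gives the bound $\frac12(e^{\eps\alpha}-1)$.
\end{proof}

The piecewise Laplace mechanism satisfies the second hypothesis. Our mechanism satisfies both, since Lemma~\ref{lem:tail} gives $\Pr[\warp(\xx_k)>\rho]\le e^{-2\eps k}/(2\eps\rho)$. So the guarantee $C(\alpha)$ is exactly optimal in this class, at every $\alpha$.

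\section{Approximate Extensions}\label{sec:ext}

In this section we replace the exact intervals by upper bounds on local sensitivities, and we allow $f:\cX\to\R^d$ with sensitivity $\Delta$ in any norm. Now $Z$ has density proportional to $e^{-\|z\|}$ on $\R^d$, so that $\|Z\|$ is a sum of $d$ independent standard exponentials. The baseline is the $K$-norm mechanism $f(\xx)+\lambda Z$ of \cite{HT10}, which is the vector Laplace mechanism for the $L_1$ norm. Our variants treat all directions alike. They therefore escape Theorem~\ref{thm:tight}, and they are at least as accurate as the baseline on every draw.

\subsection{Approximate variant}

We use the radius bounding functions of \cite{Dur25}, which are based on \cite{AD20b}. Capping them at $\Delta$ preserves their defining properties, so we include the cap in the definition.

\begin{definition}\label{def:radius}
Functions $R_\ell:\cX\to[0,\Delta]$, $\ell\ge1$, are \emph{radius bounding} if all neighbors satisfy $R_\ell(\xx)\le R_{\ell+1}(\xx')$ and $\|f(\xx)-f(\xx')\|\le R_1(\xx)$. We write $\cR_k(\xx)=\sum_{\ell\le k}R_\ell(\xx)$.
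\end{definition}

For instance, $R_\ell(\xx)$ can be the supremum of the local sensitivities within distance $\ell-1$ of $\xx$. From now on $Q_{\xx}$ is the odd function that linearly interpolates $Q_{\xx}(\eps k)=\cR_k(\xx)$. It is $\lambda$-Lipschitz, and it is convex on $[0,\infty)$ because $\xx$ is its own neighbor. If it vanishes identically, so does the profile of every reachable dataset, and we release $f(\xx)$. Otherwise its inverse $s_{\xx}$, defined as before, is a score on $\R$. It is odd away from $0$, and continuous and concave on $[0,\infty)$.

For neighbors let $\delta=\|f(\xx)-f(\xx')\|$. Definition~\ref{def:radius} gives $\cR_k(\xx)+\delta\le\cR_{k+1}(\xx')$, and likewise with the datasets exchanged. Hence for all real $u$ and $t$,
\begin{equation}\label{eq:shift}
Q_{\xx'}(u-\eps)\le Q_{\xx}(u)+\delta\le Q_{\xx'}(u+\eps)\qquad\text{and}\qquad|s_{\xx'}(t+\delta)-s_{\xx}(t)|\le\eps .
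\end{equation}
We consider mechanisms of the form
\begin{equation}\label{eq:radial}
M(\xx)=f(\xx)+P_{\xx}(\|Z\|)\,\frac{Z}{\|Z\|}.\tag{M.2}
\end{equation}
The following lemma reduces their privacy to a one-dimensional condition, in which $\sigma$ is the budget left unused by the shift.

\begin{lemma}\label{lem:radial}
Let each $P_{\xx}$ be a convex, continuously differentiable bijection of $[0,\infty)$ with positive derivative. For each ordered pair of neighbors define
\[
\tau(u)=P_{\xx'}^{-1}(P_{\xx}(u)+\delta)\qquad\text{and}\qquad\sigma(u)=u+\eps-\tau(u).
\]
If always $\sigma\ge0$ and $\tau'\ge e^{-\sigma/d}$, then \eqref{eq:radial} is $\eps$-DP.
\end{lemma}

\begin{proof}
In polar coordinates, the density of $M(\xx)$ at distance $P_{\xx}(u)>0$ from $f(\xx)$ is a data-independent constant times
\[
\frac{e^{-u}}{P_{\xx}'(u)\,(P_{\xx}(u)/u)^{d-1}} .
\]
This is nonincreasing in $u$ by convexity. Such a point lies within distance $P_{\xx'}(\tau(u))$ of $f(\xx')$. Writing $\tau=\tau(u)$ and $\sigma=\sigma(u)$, the density of $M(\xx)$ divided by that of $M(\xx')$ is therefore at most
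\[
e^{\tau-u}\cdot\frac{P_{\xx'}'(\tau)}{P_{\xx}'(u)}\cdot\left(\frac{P_{\xx'}(\tau)/\tau}{P_{\xx}(u)/u}\right)^{d-1}.
\]
The first factor is $e^{\eps-\sigma}$, and the second is $1/\tau'(u)\le e^{\sigma/d}$. It remains to bound the fraction in parentheses by $e^{\sigma/d}$. By convexity,
\[
\frac{P_{\xx'}(\tau)}{\tau}\le\frac{P_{\xx'}(\tau)-P_{\xx'}(\tau(0))}{\tau-\tau(0)}=\frac{P_{\xx}(u)}{u-(\sigma(u)-\sigma(0))},
\]
so it suffices to show that $\sigma(u)-\sigma(0)\le u(1-e^{-\sigma(u)/d})$. This is clear if $\sigma(u)\le\sigma(0)$. Otherwise let $u_1\le u$ be the first point at which the function $\sigma$ takes the value $\sigma(u)$. On $[0,u_1]$ it is at most $\sigma(u)$, so its derivative $1-\tau'$ is at most $1-e^{-\sigma(u)/d}$. Integrating over $[0,u_1]$ completes the proof.
\end{proof}

The function $s_{\xx}/d$ is a score with $d\lambda$ in place of $\lambda$, so Section~\ref{sec:mech} applies to it.

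\begin{theorem}\label{thm:radial}
Let $\psi_{\xx}$ be the warp of $s_{\xx}/d$, and let $P_{\xx}(u)=\psi_{\xx}^{-1}(u/d)$. Then \eqref{eq:radial} is $\eps$-DP and unbiased, and it equals $f(\xx)+\lambda Z$ when $R_\ell(\xx)=\Delta$ for all $\ell$. For every dataset, every draw of $Z$ and every $k\ge0$,
\[
\|M(\xx)-f(\xx)\|\le\min\Big\{\lambda\|Z\|,\ \ \cR_k(\xx)+\big(e^{\|Z\|/d}-1\big)\sum_{\ell>k}R_\ell(\xx)\,e^{-\eps(\ell-1)/d}\Big\}.
\]
\end{theorem}

\begin{proof}
The warp $\psi=\psi_{\xx}$ is odd by uniqueness, so $P_{\xx}(0)=0$. Moreover $P_{\xx}'=w(P_{\xx})/d\in(0,\lambda]$. By Lemma~\ref{lem:props}(ii), $P_{\xx}$ is convex on $[0,\infty)$ provided that $g=\psi-s_{\xx}/d$ is nonpositive there. We have $g(0)\le0$. Suppose $g(y_0)>0$, and let $(y_1,y_2)$ be the largest interval around $y_0$ on which $g>0$, so that $g(y_1)=0$. On this interval $w$ decreases, so $\psi$ and $g$ are convex. Hence $g\ge g(y_0)$ on $[y_0,y_2)$. This forces $y_2=\infty$ and $w'\le-h(g(y_0))<0$ on $[y_0,\infty)$, contradicting $w>0$.

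By \eqref{eq:shift}, the scores $s_{\xx}/d$ and $s_{\xx'}(\cdot+\delta)/d$ differ by at most $\eps/d$. Their warps are $\psi_{\xx}$ and $\psi_{\xx'}(\cdot+\delta)$. At the point $P_{\xx}(u)$, Lemma~\ref{lem:stable} reads
\[
|\tau(u)-u|/d+|\ln\tau'(u)|\le\eps/d .
\]
Thus $\sigma\ge0$ and $\tau'\ge e^{-\sigma/d}$, and Lemma~\ref{lem:radial} gives privacy.

The first error bound follows from $P_{\xx}'\le\lambda$, and unbiasedness then follows from the symmetry of $Z$. A linear score is its own warp, which gives the worst-case claim. Finally, let $t=\cR_k(\xx)$. For the score $s_{\xx}/d$, the value $W_+(t)$ is at most the sum in the statement. Lemma~\ref{lem:props}(i) and $\psi(t)\ge0$ give $e^{\psi(t+\rho)}\ge1+\rho/W_+(t)$ for $\rho\ge0$, which is the second error bound.
\end{proof}

To interpret the bound, take $R_\ell$ from the local sensitivities as above, and let $S_\beta(\xx)$ be the $\beta$-smooth sensitivity of \cite{NRS07}, so that $R_\ell(\xx)\le e^{\beta(\ell-1)}S_\beta(\xx)$. For $k=0$ the sum is at most $S_\beta(\xx)/(1-e^{\beta-\eps/d})$. This holds for all $0\le\beta<\eps/d$ at once, and none of them is an input to the mechanism.

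\subsection{Lowering computational costs}\label{sec:cheap}

If we discount distant local sensitivities at half the rate, a single average can replace the fixed point. Let $V\sim\lap(2d)$ and set
\begin{equation}\label{eq:closed}
P_{\xx}(u)=\E\,Q_{\xx}(u+V)=\frac1\eps\Big(R_1u+\sum_{\ell\ge1}(R_{\ell+1}-R_\ell)\big(J(u-\eps\ell)-J(-u-\eps\ell)\big)\Big),
\end{equation}
where $R_\ell=R_\ell(\xx)$ and $J(v)=\E(v+V)_+=v_++d\,e^{-|v|/2d}$. As observed in \cite{Dur25}, one may set $R_\ell=\Delta$ for all $\ell$ beyond a public cutoff $n$. Given the radii and the usual noise vector, sampling then takes $O(n)$ operations and one rescaling of that vector, with no rejection step.

\begin{theorem}\label{thm:closed}
With $P_{\xx}$ as in \eqref{eq:closed}, the mechanism \eqref{eq:radial} is $\eps$-DP and unbiased, and it equals $f(\xx)+\lambda Z$ when $R_\ell(\xx)=\Delta$ for all $\ell$. For every dataset, every draw of $Z$ and every $k\ge0$,
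\[
\|M(\xx)-f(\xx)\|\le\min\Big\{\lambda\|Z\|,\ \ \cR_k(\xx)+\sinh\Big(\frac{\|Z\|}{2d}\Big)\sum_{\ell>k}R_\ell(\xx)\,e^{-\eps(\ell-1)/2d}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\gamma=1/(2d)$ and let $F$ be the CDF of $V$, so that $F'=\gamma\min\{F,1-F\}$. The function $P_{\xx}$ is odd, with continuous derivative
\[
P_{\xx}'(u)=\E\,Q_{\xx}'(u+V)=\int_\R F'(u-s_{\xx}(t))\,dt\in(0,\lambda].
\]
The slope $Q_{\xx}'$ is a constant plus a nonnegative combination of indicators of the sets $\{|v|>\eps\ell\}$. Each $\Pr[|u+V|>\eps\ell]$ is nondecreasing in $u\ge0$, so $P_{\xx}$ is convex on $[0,\infty)$.

Averaging \eqref{eq:shift} gives $\sigma\ge0$. Fix $u$, and write $\tau=\tau(u)$ and $\sigma=\sigma(u)$. The variables $Q_{\xx}(u+V)$ and $Q_{\xx'}(\tau+V)-\delta$ have the same finite mean. Their survival functions are
\[
p(t)=F(u-s_{\xx}(t))\qquad\text{and}\qquad q(t)=F(\tau-s_{\xx'}(t+\delta)),
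\]
so $\int(p-q)=0$. Since $\min\{F,1-F\}$ is $1$-Lipschitz in $F$,
\[
P_{\xx'}'(\tau)-P_{\xx}'(u)\le\gamma\int|p-q|=2\gamma\int(p-q)_+ .
\]
With $v=u-s_{\xx}(t)$, \eqref{eq:shift} gives $q(t)\ge F(v-\sigma)$. As $\ln F'$ is $\gamma$-Lipschitz, $(p-q)_+\le F'(v)(e^{\gamma\sigma}-1)/\gamma$. Integrating over $t$,
\[
\frac1{\tau'(u)}=\frac{P_{\xx'}'(\tau)}{P_{\xx}'(u)}\le2e^{\gamma\sigma}-1\le e^{2\gamma\sigma}=e^{\sigma/d},
\]
and Lemma~\ref{lem:radial} gives privacy.

The first error bound and unbiasedness follow as before, and the worst-case claim is immediate from \eqref{eq:closed}. For the second error bound, write
\[
P_{\xx}(u)=\int_0^\infty\big(F(u-s_{\xx}(t))-F(-u-s_{\xx}(t))\big)\,dt .
\]
The integrand is at most $1$. It is also at most $\sinh(\gamma u)e^{-\gamma s_{\xx}(t)}$, because $F'(v)\le\frac\gamma2e^{\gamma v}$. We use the former for $t\le\cR_k(\xx)$ and the latter beyond.
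\end{proof}

\section*{Future Directions}

Our baseline throughout is the Laplace mechanism. The staircase mechanism \cite{GV16} has smaller worst-case error, especially for large $\eps$, and it would be interesting to know whether it too can be made adaptive at no cost. Our proof does not apply, since it needs the logarithm of the noise density to be Lipschitz. The same obstacle arises for Gaussian noise.

We also do not know whether the constants in Theorem~\ref{thm:plm} can be removed at equal budgets. That would give one mechanism that exactly dominates both the Laplace and the piecewise Laplace mechanisms.

\end{document}
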